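# Approximating Higher-Dimensional Packing with Order Constraints in All Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the packing of $n$ boxes in a fixed dimension $d\ge2$ when every coordinate direction carries its own partial order. We give a randomized algorithm, running in expected polynomial time, that minimizes the height over a given base within a factor $O(\log^{4d}n\,\log^{d-1}(n\Gamma))$. Here $\Gamma$ is the largest ratio between parallel box sides. The base and all orders are respected exactly. For $d\ge3$, we show that a factor $c\log^{d-2}n$ is NP-hard to achieve, for some $c=c(d)>0$, even with polynomially bounded sizes. For $d\ge3$ and arbitrary sizes, a factor $n^{1-\varepsilon}$ is NP-hard, whereas widening the base by any fixed factor $1+\varepsilon$ restores a guarantee polylogarithmic in $n$. The main tool is a convex relaxation of the non-overlap condition that uses one metric for each direction.

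## 1. Introduction

**Packing and Order Constraints.** A job that occupies a rectangular part of a chip for a given time is a box in space-time, and a schedule is a packing of such boxes. Dependencies between jobs require some boxes to end before others begin. Similar requirements occur along spatial axes. Cargo may have to be closer to the door than other cargo, and a circuit block may have to lie to the left of the blocks it feeds.

Fekete, Köhler, and Teich [9] initiated the exact study of such problems, building on the packing classes of Fekete and Schepers [10]. They pointed out that their model admits partial orders in several directions at once. Their only benchmark of this type, with 21 squares, is also the only one they report as unsolved. We ask what can be achieved for this model in polynomial time.

**Constraints in Several Directions.** In the plane with one ordered direction, total area and the longest chain determine the optimum up to a logarithmic factor [2]. A second ordered direction changes this.

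Take $k$ groups of $k$ unit squares, and let each group precede the next in both directions. Either order alone allows a $k\times k$ container. Under both orders, the bounding boxes of the groups have disjoint projections on each axis, and each has area at least $k$. Width plus height is then at least $2k^{3/2}$. A useful relaxation must therefore treat the directions jointly, and it must express that two boxes need to be separated in only one of them.

**Related Work.** Augustine, Banerjee, and Irani [2] gave an $O(\log n)$-approximation for two-dimensional strip packing with a partial order on the height. Das and Sun [5] ruled out constant factors for the related scheduling problem with one resource, unless P = NP. Bandyapadhyay, Bhowmick, and Varadarajan [3] obtained a constant factor for a layout problem in which the complete horizontal and vertical orders of the rectangles' positions are prescribed. We know of no earlier subpolynomial guarantee for arbitrary partial orders in two directions.

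Rectangles of unit width with prescribed horizontal positions give unique-machine precedence scheduling. Davies et al. [6] conjectured this to be polynomially hard to approximate, and Guruswami, Ren, and Tang [11] proved it NP-hard within every constant. Theorem 4.3 covers this special case, so the conjecture fails unless NP = ZPP. Our subject, however, is the situation in which all coordinates are variables.

**Metric Methods.** Our rounding descends from Feige's approximation of graph bandwidth [8], which controls collisions among many points by a volume-respecting embedding. Such embeddings were improved by Rao [14] and by Krauthgamer, Lee, Mendel, and Naor [12]. Optimizing a metric under spreading constraints and then projecting at random appears in Blum et al. [4], and Vempala [16] used this approach for layouts in a grid.

Our problem differs in three ways. The boxes have different shapes, the directions have unrelated metrics, and the constraints may not be stretched. We measure distance by the slack of the constraints, and we use spreading constraints that have a separate center in each direction.

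**Results of this paper.** Let $d\ge2$ be fixed. All our algorithms run in expected polynomial time and always meet their guarantees.

We approximate strip packing with orders in all directions within $O(\log^{4d}n\,\log^{d-1}(n\Gamma))$, without enlarging the base. If the base may grow by a factor $1+\varepsilon$, the term $\log(n\Gamma)$ becomes $\log(n/\varepsilon)$. This gives ratios polylogarithmic in $n$ for the smallest cube and for the container of least volume. If the container may be enlarged in all directions, rotations and lists of alternative shapes can be allowed as well.

For $d\ge3$ and an exact base, we show that the form of the guarantee is unavoidable. With polynomially bounded sizes, the best ratio lies between $\Omega(\log^{d-2}n)$ and $O(\log^{5d-1}n)$, unless NP = ZPP. With arbitrary sizes, it is NP-hard to achieve a factor $n^{1-\varepsilon}$, or to lower the exponent of $\log(n\Gamma)$ from $d-1$ to less than $d-2$. We do not determine the exact exponents, and the algorithms are not intended for practical use.

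Section 2 fixes the terminology. Section 3 introduces the relaxation and states the rounding theorem, and Section 4 derives the packing results. The rounding theorem is proved in Section 5, and the lower bounds in Section 6.

## 2. Preliminaries

### 2.1. Model Assumptions

Boxes are axis-parallel, and their orientation is fixed except in Section 4.3. Input numbers are integers in binary. Whenever we introduce fractional sizes, we rescale the axis to restore integrality. Constants may depend on $d$, and $\log$ has base 2.

### 2.2. Mathematical Terminology

**Problem instances.** We are given a set $V$ of boxes with positive sides $w_i(v)$, and a container $h_1\times\dots\times h_d$. Under a *placement* $x$, box $v$ occupies
$$\prod_{i=1}^d\,[x_i(v),\,x_i(v)+w_i(v)).$$
The *depth* of $x$ is the largest number of boxes with a common point.

The set $N$ of *nodes* consists of the boxes, an origin $o$ with $x_i(o)=0$, and possibly some auxiliary points of size zero. From now on $n=|N|\ge2$. Let $w_i^-$ and $w_i^+$ be the smallest and largest box side in direction $i$, and put
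$$\Gamma_i=w_i^+/w_i^-,\qquad \Gamma=\max_i\Gamma_i,\qquad L_i=\log(n\Gamma_i).$$

**Order constraints and lags.** An *order constraint* $u\prec_i v$ requires $x_i(u)+w_i(u)\le x_i(v)$. More generally, a *lag* $e=(u,v,\ell)$ in direction $i$ requires
$$s_x(e):=x_i(v)-x_i(u)-\ell\ \ge\ 0,$$
where $u,v\in N$ and $\ell$ is an integer of either sign. We call $s_x(e)$ the *slack* of $e$. The container constraints $0\le x_i(v)\le h_i-w_i(v)$ are lags between $v$ and $o$, and they are always included. Lags can also express fixed positions, alignment, and bounds on distances.

In Sections 3 and 5 we allow one further linear inequality on the coordinates, the *budget*. A *solution* is a placement that satisfies all lags and the budget, if there is one. Boxes may overlap in a solution, so the solutions form a polytope. A *packing* is a solution of depth 1.

**Metrics.** We allow distance zero between distinct nodes. A function $\varphi$ is *$c$-Lipschitz* for a metric $\sigma$ if $|\varphi(u)-\varphi(v)|\le c\,\sigma(u,v)$ for all $u,v$. We write $\sigma(v,S)=\min_{u\in S}\sigma(v,u)$.

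**Packing problems.** We use the names from [9], with a partial order in every direction. The *Constrained Strip Packing Problem* (**CSPP**) is to minimize $h_d$ for a given base $h_1\times\dots\times h_{d-1}$. The *Base Minimization Problem* (**BMP**) is to minimize $h_1=\dots=h_{d-1}$ for a given $h_d$.

## 3. Finding Solutions with Little Overlap

### 3.1. A General Framework

Our algorithm has four steps.

1. Compute any solution $r$ by linear programming, ignoring overlap.
2. Compute a second solution $y$ that nearly minimizes a convex measure of crowding.
3. Perturb the midpoint of $r$ and $y$ at random, obtaining a solution of small depth.
4. Remove the remaining overlap by stretching one direction.

This section describes the first three steps.

### 3.2. Slack Metrics

Let $r$ and $y$ be solutions. Regard each lag $e$ in direction $i$ as an undirected edge of length $s_r(e)+s_y(e)$. The resulting shortest-path metric $\sigma_i$ on $N$ is the *slack metric* of direction $i$. The container constraints give $\sigma_i\le4h_i$.

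**Lemma 3.1.** *The function $y_i-r_i$ is 1-Lipschitz for $\sigma_i$. Suppose that each $\varphi_i$ is $\frac12$-Lipschitz for $\sigma_i$ and vanishes at $o$. Then $X=\frac12(r+y)+\varphi$ satisfies all lags, and $X_i-r_i$ is 1-Lipschitz for $\sigma_i$.*

**Proof:** Along an edge $e=(u,v,\ell)$, the function $y_i-r_i$ changes by $s_y(e)-s_r(e)$. In absolute value this is at most the length of $e$, which gives the first claim. Next,
$$s_X(e)=\tfrac12\bigl(s_r(e)+s_y(e)\bigr)+\varphi_i(v)-\varphi_i(u)\ge0.$$
Finally, $X_i-r_i=\frac12(y_i-r_i)+\varphi_i$ is a sum of two $\frac12$-Lipschitz functions. $\Box$

### 3.3. Crowding

Choose a node $b_i$ and a real number $p_i$ for each direction, and let
$$t_i(v)=w_i(v)+|r_i(v)-p_i|+\sigma_i(v,b_i). \tag{1}$$
The *crowding* of the pair $r,y$ is
$$F(r,y)=\max_{b\in N^d,\ p\in\mathbb R^d}\ \sum_{v\in V}\ \prod_{i=1}^d\frac{w_i(v)}{t_i(v)}. \tag{2}$$
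It is essential that $b_1,\dots,b_d$ may differ, because a box can be tied to different neighbors in different directions.

As a function of a single $p_i$, the sum in (2) is convex between consecutive values $r_i(v)$, $v\in V$, and it decreases beyond the extreme ones. We may therefore restrict each $p_i$ to these values. This leaves at most $n^{2d}$ pairs $(b,p)$.

Small depth implies small crowding, whatever the choice of $r$.

**Lemma 3.2.** *If a placement $x$ has depth $\Delta$, then for every $q\in\mathbb R^d$,*
$$\sum_{v\in V}\prod_{i=1}^d\frac{w_i(v)}{w_i(v)+|x_i(v)-q_i|}=O(\Delta\,L_1\cdots L_d). \tag{3}$$
*If $x$ and $r$ are solutions, then $F(r,x)=O(\Delta\,L_1\cdots L_d)$.*

**Proof:** A box with $|x_i(v)-q_i|>nw_i^+$ for some $i$ contributes less than $1/n$ to (3). Every other box lies in the region where $|\xi_i-q_i|\le(n+1)w_i^+$ for all $i$. Each point $\xi$ of a box $v$ satisfies
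$$w_i^-+|\xi_i-q_i|\le2\bigl(w_i(v)+|x_i(v)-q_i|\bigr).$$
So the contribution of $v$ is at most the integral of $\prod_i 2/(w_i^-+|\xi_i-q_i|)$ over the box. No point lies in more than $\Delta$ boxes. Integrating over the whole region bounds the sum by
$$1+\Delta\prod_{i=1}^d4\ln\bigl(1+(n+1)\Gamma_i\bigr).$$

For the second claim, fix $b$ and $p$, and put $q_i=p_i+x_i(b_i)-r_i(b_i)$. Lemma 3.1 with $y=x$ gives $|x_i(v)-q_i|\le|r_i(v)-p_i|+\sigma_i(v,b_i)$. Hence the sum in (2) is at most the sum in (3). $\Box$

### 3.4. Minimizing Crowding

For fixed $r$, each distance $\sigma_i(u,v)$ is concave in $y$. The function $1/(t_1\cdots t_d)$ is convex and decreasing, so crowding is convex in $y$. A linear program suffices to minimize it approximately.

**Lemma 3.3.** *Given a solution $r$, one can compute in polynomial time a solution $y$ such that $F(r,y)\le2^dF(r,x)$ for every solution $x$.*

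**Proof:** For positive vectors $t$ and $\theta$,
$$\frac1{t_1\cdots t_d}\ \ge\ \frac{d+1-\sum_i t_i/\theta_i}{\theta_1\cdots\theta_d}. \tag{4}$$
This is the inequality of arithmetic and geometric means for the $d+1$ numbers $t_1/\theta_1,\dots,t_d/\theta_d$ and $\prod_i\theta_i/t_i$. If $\theta_i/2<t_i\le\theta_i$ for all $i$, the right side is at least $2^{-d}$ times the left side.

Let $h=\max_ih_i$. Let $g(t)$ be the maximum of the right side over all $\theta$ whose entries are powers of two in $[1,12h]$. Then $g$ is a maximum of polynomially many affine functions, and on $[1,6h]^d$ it lies between $2^{-d}/\prod_i t_i$ and $1/\prod_i t_i$.

Take as variables a solution $y$ and numbers $\hat\sigma_i(v,b)\ge0$ for $v,b\in N$. Require $\hat\sigma_i(b,b)=0$ and
$$|\hat\sigma_i(u,b)-\hat\sigma_i(v,b)|\le s_r(e)+s_y(e)$$
for every lag $e=(u,v,\ell)$ in direction $i$. These linear constraints imply $\hat\sigma_i\le\sigma_i$, and they permit equality.

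Define $\hat t(v)\in[1,6h]^d$ by (1) with $\hat\sigma$ in place of $\sigma$, and minimize
$$\max_{b,p}\ \sum_{v\in V}w_1(v)\cdots w_d(v)\,g(\hat t(v)),$$
where $(b,p)$ ranges over the $n^{2d}$ pairs above. This is a linear program of polynomial size. Its optimum is at most $F(r,x)$ for every solution $x$, and its value at any feasible point is at least $2^{-d}F(r,y)$. $\Box$

By Lemma 3.2, small crowding is necessary for small depth. Up to polylogarithmic factors it is also sufficient.

**Theorem 3.4.** *Given rational solutions $r$ and $y$, one can compute in expected polynomial time an integral solution of depth $O(\log^{3d}n)\cdot F(r,y)$.*

The proof is given in Section 5. Together with Lemmas 3.2 and 3.3, it yields the following.

**Corollary 3.5.** *For fixed $d$, arbitrary lags, and a budget, if a solution exists, one can find in expected polynomial time a solution whose depth is $O(\log^{3d}n\cdot L_1\cdots L_d)$ times the minimum.*

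For example, the half-perimeter wire length of a circuit becomes linear once the two corners of each net's bounding box are added as auxiliary points. If some packing meets a bound on wire length, we find a placement of depth $O(\log^{3d}n\cdot L_1\cdots L_d)$ that meets the same bound.

## 4. Packing Problems with Order Constraints

Call a direction *ordered* if its only lags are order constraints and container constraints. In this section there is no budget.

### 4.1. Removing Overlap

In an ordered direction, very short sides can be enlarged cheaply.

**Lemma 4.1.** *Let direction $i$ be ordered, and let $0<\varepsilon\le1$. If a packing exists, then one still exists after raising every $w_i(v)$ to $\max\{w_i(v),\varepsilon h_i/n\}$ and $h_i$ to $(1+\varepsilon)h_i$. The new instance has $\Gamma_i\le n/\varepsilon$.*

**Proof:** Sort the boxes by $x_i$, and shift the $j$th box by $(j-1)\varepsilon h_i/n$. Every separation in direction $i$ is preserved, and all boxes fit into the larger container. $\Box$

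The next lemma uses a halving argument in the manner of [2], together with a standard coloring of boxes.

**Lemma 4.2.** *Let direction $d$ be ordered. A solution of depth $\Delta$ can be turned in polynomial time into a packing of height at most $\Delta(1+\log n)^{d-1}h_d$, changing only the last coordinates.*

**Proof:** Cut a set of boxes by a horizontal hyperplane at the median of their lower coordinates. This splits the set into a lower part, a middle part of boxes meeting the hyperplane, and an upper part. The lower and upper parts each contain at most half of the boxes, so recursing on them takes at most $1+\log n$ levels. The boxes of a middle part, projected onto the hyperplane, have depth at most $\Delta$.

First, boxes of depth $\Delta$ in $\mathbb R^m$ can be split into at most $\Delta(1+\log n)^{m-1}$ classes of pairwise disjoint boxes. For $m=1$ this is interval coloring. For $m>1$, color each middle part by induction, using one palette for each level of the recursion.

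Now split the given solution in direction $d$. The middle part divides into at most $\chi=\Delta(1+\log n)^{d-2}$ classes with disjoint projections onto the base. From bottom to top, stack the recursively packed lower part, one layer for each class, and the recursively packed upper part. No two middle boxes are related by $\prec_d$, and all relations between different parts point upward. So the order is respected.

The subproblems on one level of the recursion lie in disjoint horizontal slabs of the original container. Each layer is no higher than the slab of its subproblem. Every level therefore contributes height at most $\chi h_d$. $\Box$

### 4.2. Minimizing the Container

**Theorem 4.3.** *Fix $d\ge2$, and consider a feasible instance of CSPP with optimal height $\mathrm{OPT}$. In expected polynomial time one can compute:*

1. *a packing on the given base, of height $O(\log^{4d}n\cdot L_1\cdots L_{d-1})\cdot\mathrm{OPT}$;*
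2. *for any rational $0<\varepsilon\le1$, a packing on a base with sides $(1+\varepsilon)h_i$, of height $O(\log^{4d}n\,\log^{d-1}(n/\varepsilon))\cdot\mathrm{OPT}$.*

*The first statement also holds with arbitrary lags in the base directions.*

**Proof:** Stacking the boxes along a linear extension of $\prec_d$ shows that $w_d^+\le\mathrm{OPT}\le nw_d^+$. Try all heights $h_d=2^jw_d^+$ with $0\le j\le\lceil\log n\rceil$. For each, modify direction $d$ as in Lemma 4.1 with $\varepsilon=1$, so that $L_d\le2\log n$. If a solution exists, apply Corollary 3.5 and then Lemma 4.2. Return the lowest packing found.

One trial has $\mathrm{OPT}\le h_d\le2\,\mathrm{OPT}$. In that trial the minimum depth is 1, so we obtain depth $O(\log^{3d+1}n\cdot L_1\cdots L_{d-1})$. Lemma 4.2 contributes another factor $O(\log^{d-1}n)$.

For the second statement, first apply Lemma 4.1 to every base direction. $\Box$

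**Corollary 4.4.** *Fix $d\ge2$, and let all directions be ordered. In expected polynomial time, the least volume of a container and the least side of a cube can be approximated within $O(\log^{5d-1}n)$. Feasible instances of BMP can be approximated within $O(\log^{5d-2}n\cdot L_d)$.*

**Proof:** Empty slabs can be removed from a packing, so its extent in direction $i$ may be assumed to lie in $[w_i^+,nw_i^+]$. Thus $O(\log n)$ trials determine each free side of an optimal container within a factor 2. For the volume and the cube, use part 2 of Theorem 4.3 with $\varepsilon=1$. For BMP, apply Lemma 4.1 with $\varepsilon=1$ to directions $2,\dots,d-1$, and use part 1 with direction 1 as the height. $\Box$

### 4.3. Choosing Shapes

Suppose each box comes with a list of at most $M$ shapes, of which one must be chosen. The list may describe rotations, or different implementations of a module.

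**Theorem 4.5.** *Fix $d\ge2$, and let all directions be ordered. Suppose some choice of shapes has a packing in the given container. In expected polynomial time one can find shapes and a packing in a container enlarged by $O(M)$ in the base directions and by $O(M^{d+2}\log^{5d-1}n)$ in height. In these bounds, $M$ may be replaced by $\min\{M,(2+\log n)^d\}$.*

**Proof:** Discard shapes that do not fit into the container. Round every side up to the form $h_i2^{-j}$ with $0\le j\le\lceil\log n\rceil$. Doubling all coordinates and applying Lemma 4.1 shows that a packing still exists in a container three times as large, which we again call $h$. At most $(2+\log n)^d$ different shapes remain, and parallel sides differ by a factor of at most $2n$.

We modify the program of Lemma 3.3. For each box $v$, introduce weights $z(v,w)\ge0$ on its shapes $w$, summing to 1. Require $y$ to satisfy the order and container constraints for the averaged sizes $\sum_wz(v,w)\,w$.

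Let $\rho_i$ be the shortest-path metric with an edge of length $y_i(v)-y_i(u)$ whenever $u\prec_iv$ or $u=o$. Represent it by variables $\hat\rho_i\le\rho_i$ as before. For $b\in N^d$, a box $v$, and a shape $w$, put $t_i=w_i+\hat\rho_i(v,b_i)$ and form the term
$$w_1\cdots w_d\cdot\max\Bigl\{0,\ \max_\theta\frac{(d+1)z(v,w)-\sum_it_i/\theta_i}{\theta_1\cdots\theta_d}\Bigr\}. \tag{5}$$
Here the $\theta_i$ range over the powers of two in $[1,6M\max_ih_i]$. Minimize the maximum over $b$ of the sum of these terms.

For an actual packing, take $z\in\{0,1\}$ and $\hat\rho=\rho$. Unused shapes contribute zero. Since $\rho_i(v,b_i)\ge|y_i(v)-y_i(b_i)|$, inequalities (4) and (3) show that the optimum is $O(\log^dn)$.

Take an optimal point, and give each box a shape $w(v)$ of weight $z\ge1/M$. Choosing $\theta_i/2<t_i/z\le\theta_i$ shows that its term (5) is at least $2^{-d}z^{d+1}\prod_iw_i(v)/t_i$. Hence, for all $b$,
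$$\sum_v\prod_i\frac{w_i(v)}{w_i(v)+\rho_i(v,b_i)}=O(M^{d+1}\log^dn).$$

The chosen sizes are at most $M$ times the averaged ones. Consider the placement $y'=2My$ in the container $4Mh$. An order constraint $u\prec_iv$ has slack at least $y_i(v)-y_i(u)$, and both container constraints of $v$ have slack at least $y_i(v)$. So $y'$ is a solution, and the slack metrics of the pair $y',y'$ dominate the $\rho_i$. Thus $F(y',y')=O(M^{d+1}\log^dn)$. Theorem 3.4 and Lemma 4.2 complete the proof. $\Box$

## 5. Perturbing Solutions

**Random Lipschitz functions.** We need a random Lipschitz function whose value at a node stays uncertain when its values at distant nodes are known. This is a Gaussian form of a volume-respecting embedding [8, 14], and the embedding of [12] has a better bound than the one below. We include a direct construction to keep the algorithm self-contained.

**Lemma 5.1.** *There is a number $\eta=O(\log^2n)$, $\eta\ge1$, with the following property. For every rational metric $\sigma$ on $N$, one can construct in polynomial time a centered Gaussian vector $(\gamma(v))_{v\in N}$ such that:*

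**G1:** *With probability at least $1-1/(8d)$, the function $\gamma$ is $\frac12$-Lipschitz.*

**G2:** *Given the values of $\gamma$ on a nonempty set $S$, the value $\gamma(v)$ is Gaussian with standard deviation at least $\sigma(v,S)/\eta$.*

**Proof:** If $\sigma=0$, take $\gamma=0$. Otherwise let $\tau$ range over the powers of two between one sixth of the smallest positive distance and the largest distance.

Let $\sigma_\tau$ be the shortest-path metric of the complete graph on $N$ with lengths $\max\{0,\sigma(u,v)-\tau/n\}$. Then
$$\sigma-\tau\le\sigma_\tau\le\sigma,$$
and $\sigma_\tau(u,v)=0$ whenever $\tau\ge n\sigma(u,v)$. With $\kappa=\lceil\log n\rceil$, define vectors in $\mathbb R^N$ by
$$g_\tau(v)=\Bigl(\max\{0,\,1-\sigma_\tau(v,c)/\tau\}^\kappa\Bigr)_{c\in N},\qquad f_\tau(v)=\tau\,\frac{g_\tau(v)}{\|g_\tau(v)\|}.$$
The entry $c=v$ shows that $\|g_\tau(v)\|\ge1$. Let $f(v)$ be the concatenation of all $f_\tau(v)$.

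We first bound $\|f(u)-f(v)\|$. For $0\le\beta\le\alpha\le1$,
$$\alpha^\kappa-\beta^\kappa\le\kappa(\alpha-\beta)\alpha^{\kappa-1}\le\kappa(\alpha-\beta)(2\alpha^\kappa+2/n),$$
where the last step distinguishes $\alpha\ge\frac12$ from $\alpha<\frac12$. Applying this to each entry gives
$$\|g_\tau(u)-g_\tau(v)\|\le\frac{6\kappa\,\sigma_\tau(u,v)}{\tau}\max\{\|g_\tau(u)\|,\|g_\tau(v)\|\}.$$
After normalization, two nonzero vectors $a,a'$ have distance at most $2\|a-a'\|/\max\{\|a\|,\|a'\|\}$. Therefore
$$\|f_\tau(u)-f_\tau(v)\|\le\min\{2\tau,\ 12\kappa\,\sigma_\tau(u,v)\}.$$
Square this and sum over $\tau$. The scales $\tau\le\sigma(u,v)$ give a geometric series, the scales $\tau\ge n\sigma(u,v)$ give zero, and there are $O(\log n)$ others. Hence
$$\|f(u)-f(v)\|=O(\log^{3/2}n)\,\sigma(u,v). \tag{6}$$

Next let $\delta=\sigma(v,S)>0$, and choose $\tau$ with $\delta/6<\tau\le\delta/3$. Every $u\in S$ has $\sigma_\tau(u,v)\ge2\tau$, so $f_\tau(u)$ and $f_\tau(v)$ have disjoint supports. The unit vector $f_\tau(v)/\tau$, padded with zeros, is thus orthogonal to all $f(u)$ with $u\in S$. Its inner product with $f(v)$ is $\tau$. So $f(v)$ has distance more than $\delta/6$ from the span of $f(S)$.

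Let $G$ be a standard Gaussian vector, and put $\gamma(v)=\langle f(v),G\rangle/(C\kappa^2)$. For a large constant $C$, property G1 follows from (6), the Gaussian tail bound, and a union bound over pairs. The conditional standard deviation in G2 equals the distance from $f(v)$ to the span of $f(S)$, divided by $C\kappa^2$. So G2 holds with $\eta=6C\kappa^2$. $\Box$

We can now show that small crowding gives small depth.

**Proof of Theorem 3.4:** Apply Lemma 5.1 independently to the $d$ slack metrics, and put
$$X_i(v)=\tfrac12\bigl(r_i(v)+y_i(v)\bigr)+\gamma_i(v)-\gamma_i(o).$$
Let $\mathcal E$ be the event that all $\gamma_i$ are $\frac12$-Lipschitz. It has probability at least $7/8$. On $\mathcal E$, the placement $X$ satisfies all lags by Lemma 3.1.

If some boxes have a common point, they also contain the coordinatewise maximum of their lower corners. It therefore suffices to consider the points
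$$P=(X_1(a_1),\dots,X_d(a_d)),\qquad a\in V^d.$$
Fix $a$, and let $S_0=\{o,a_1,\dots,a_d\}$.

*Revealing one more box.* Fix a set $S\supseteq S_0$ of nodes and a box $v$. For each $i$, let $b_i\in S$ be nearest to $v$ in $\sigma_i$, with ties broken by a fixed rule. Put $p_i=P_i-X_i(b_i)+r_i(b_i)$. We say that $v$ *extends* $S$ if the following hold for every $i$:

**E1:** $X_i(v)\le P_i<X_i(v)+w_i(v)$.

**E2:** $|r_i(v)-p_i|\le w_i(v)+\sigma_i(v,b_i)$.

On $\mathcal E$, condition E1 implies E2, because $X_i-r_i$ is 1-Lipschitz and
$$r_i(v)-p_i=\bigl(X_i(v)-P_i\bigr)-(X_i-r_i)(v)+(X_i-r_i)(b_i).$$

Now condition on the values of all $\gamma_i$ on $S$, without conditioning on $\mathcal E$. This determines $P$, $p$, and whether E2 holds. The coordinates $X_i(v)$ remain independent. If E2 holds, then $t_i(v)\le2(w_i(v)+\sigma_i(v,b_i))$, with $t_i(v)$ as in (1). By G2, the probability of E1 in direction $i$ is then at most
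$$\min\Bigl\{1,\frac{\eta\,w_i(v)}{\sigma_i(v,b_i)}\Bigr\}\le\frac{2\eta\,w_i(v)}{w_i(v)+\sigma_i(v,b_i)}\le\frac{4\eta\,w_i(v)}{t_i(v)}.$$
The minimum is read as 1 if $\sigma_i(v,b_i)=0$.

Group the boxes by their tuple $b\in S^d$. Boxes in one group have the same $p$, so (2) applies to each group. The conditional expected number of boxes that extend $S$ is therefore at most
$$(4\eta|S|)^d\,F(r,y). \tag{7}$$

*Counting sequences.* Let $Z_j$ be the number of sequences $(v_1,\dots,v_j)\in V^j$, repetitions allowed, in which each $v_l$ extends $S_0\cup\{v_1,\dots,v_{l-1}\}$. Put
$$k=\lceil\log(8n^d)\rceil,\qquad \mu=\bigl(4\eta(k+d)\bigr)^dF(r,y)=O(\log^{3d}n)\,F(r,y).$$
Whether a sequence is counted depends only on the values of the $\gamma_i$ on $S_0\cup\{v_1,\dots,v_j\}$. So (7) gives $\mathbb E Z_{j+1}\le\mu\,\mathbb E Z_j$ for $j<k$, and $\mathbb EZ_k\le\mu^k$. By Markov's inequality, $Z_k\ge(2\mu)^k$ has probability at most $1/(8n^d)$.

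On $\mathcal E$, every sequence of boxes containing $P$ is counted. If there are $\Delta$ such boxes, then $Z_k\ge\Delta^k$. A union bound over $a$ shows that, with probability at least $3/4$, the placement $X$ satisfies all lags and has depth less than $2\mu$.

The midpoint of $r$ and $y$ satisfies the budget, and the perturbation is symmetric about zero. So $X$ satisfies the budget with probability at least $1/2$. Altogether, $X$ is a solution of depth less than $2\mu$ with probability at least $1/4$.

*Integral coordinates.* Suppose this happens, and consider the system
$$x_i(v)-x_i(u)\ge\lfloor X_i(v)-X_i(u)\rfloor\qquad(u,v\in N,\ 1\le i\le d), \tag{8}$$
with $x_i(o)=0$. It is satisfied by $X$. Since the data are integral, (8) implies all lags, and it keeps disjoint any two boxes that are disjoint under $X$. Pairwise intersecting boxes have a common point, so no placement satisfying (8) has larger depth than $X$. The system is bounded and totally unimodular. Minimizing the left side of the budget over it gives the required integral solution.

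Only the integers in (8) have to be computed. If $\sigma_i(u,v)=0$, then $X_i(v)-X_i(u)$ is a known rational number, by (6). Otherwise, G2 bounds its density by $\eta/\sigma_i(u,v)$, whose logarithm is polynomial in the input size. Polynomially many digits of the Gaussian variables thus determine (8), except with probability $1/8$.

Each trial takes polynomial time and succeeds with probability at least $1/8$. Its output can be checked against the lags, the budget, and the bound $2\mu$, so we repeat until it succeeds. $\Box$

## 6. Lower Bounds

The logarithms in Lemma 3.2 come from boxes of many scales that surround a point without covering it. We now show that such arrangements are hard to find.

**Theorem 6.1.** *Fix $d\ge3$. The following hold for CSPP on an exact base with order constraints only, even if all heights are 1 and $\prec_d$ is empty.*

1. *For some $c=c(d)>0$, approximation within $c\log^{d-2}n$ is NP-hard, even if all numbers are bounded by a polynomial in $n$.*
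2. *With numbers in binary, approximation within $n^{1-\varepsilon}$ is NP-hard, and so is approximation within $\log^Cn\cdot\log^{d-2-\varepsilon}(n\Gamma)$, for all fixed $0<\varepsilon<1$ and $C>0$.*

We use the hardness of Label Cover, which follows from the PCP theorem and parallel repetition.

**Proposition 6.2** ([1, 15]; see [7] for regularity). *For every $\delta>0$ there is an integer $Q$ for which the following problem is NP-hard. The input is a bipartite graph with sides $A$ and $B$, in which all vertices of $A$ have the same positive degree, and a map $\pi_{ab}:[Q]\to[Q]$ for each edge. A labeling $\ell:A\cup B\to[Q]$ satisfies the edge $ab$ if $\pi_{ab}(\ell(b))=\ell(a)$. One must distinguish the case that some labeling satisfies all edges from the case that none satisfies more than a fraction $\delta$.*

The reduction uses two known devices. We compare several neighbors of one vertex, as in Feige's multi-prover system [7]. We also replace equalities by monotone sequences that can change only a few times, as in [13]; a similar argument appears in [11].

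**Proof of Theorem 6.1:** Let $m=d-1\ge2$ be the number of base directions. Apply Proposition 6.2 with $\delta=1/m^2$, and put $T=4mQ$.

*Sites.* A *test* is a tuple $(a,b_1,\dots,b_m)$, where $a\in A$ and each $b_i$ is a neighbor of $a$. Let $R$ be the number of tests. A *site* consists of a round $t\in[T]$, a test, and labels $\alpha_1,\dots,\alpha_m\in[Q]$ such that the values $\pi_{ab_i}(\alpha_i)$ are pairwise distinct.

Number the sites $s=1,\dots,K$, round by round. Then $K\le TRQ^m$. The analysis of the unsatisfiable case below shows that sites exist in that case, so we may assume $K\ge T$.

*Boxes.* Let $k$ be a parameter, and put
$$\lambda_j=(2Q)^j,\qquad D=2\lambda_{k+1},\qquad J=\Bigl\{j\in[k]^m:\ \textstyle\sum_ij_i\equiv0\pmod k\Bigr\}.$$
The set $J$ has $k^{m-1}$ elements, and any two of them differ in at least two coordinates.

The base is a cube of side $h=(K+1)D$. The *center* of site $s$ is the point $(sD,\dots,sD)$ of the base. For each site $s$ and each $j\in J$, create a box $(s,j)$ of height 1, with side $2\lambda_{j_i}$ in base direction $i$. Using the labels $\alpha_i$ of $s$, write its position as
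$$x_i(s,j)=sD+\lambda_{j_i}\bigl(\xi_i(s,j)-2\alpha_i\bigr).$$
Its $i$th interval contains $sD$ exactly when $\lceil\xi_i(s,j)/2\rceil=\alpha_i$.

*Order constraints.* For a direction $i$ and $b\in B$, the *chain* $(i,b)$ consists of the sites with $b_i=b$, in increasing order. We require
$$1\le\xi_i(s,j)\le2Q-1,\qquad \xi_i(s,j)\le\xi_i(s',j), \tag{9}$$
where the second condition is imposed whenever $s'$ directly follows $s$ in a chain of direction $i$.

Each inequality is enforced by a new box, a *spacer*, whose sides other than the $i$th are 1. Writing $\lambda=\lambda_{j_i}$, we use:

- a spacer of length $sD+\lambda(1-2\alpha_i)$ that precedes $(s,j)$;
- a spacer of length $h-sD-\lambda(2Q+1-2\alpha_i)$ that follows $(s,j)$;
- a spacer of length $(s'-s)D+2\lambda(\alpha_i-\alpha_i'-1)$ between $(s,j)$ and $(s',j)$, where $\alpha_i'$ is the label of $s'$.

All lengths are positive because $D\ge4Q\lambda$. These relations are acyclic, and $\prec_i$ is their transitive closure. The spacers can be given $i$th coordinates exactly when (9) holds. The instance is feasible, as we may set all $\xi_i(s,j)=1$ and stack all boxes. It has $n=\Theta(Kk^{m-1})$ and $\log\Gamma=O(k+\log K)$.

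*The satisfiable case.* Let $\ell$ satisfy all edges, and put $\xi_i(s,j)=2\ell(b_i)-1$. This satisfies (9). Every interval of $(s,j)$ stays within distance $(2Q-1)\lambda_k<D/2$ of $sD$, so boxes of different sites are disjoint.

Consider one site. The values $\pi_{ab_i}(\alpha_i)$ are distinct, so $\alpha_i=\ell(b_i)$ for at most one $i$. In every other direction, each point of the interval of $(s,j)$ has distance from $sD$ in $[\lambda_{j_i},\lambda_{j_i+1})$. Two distinct vectors of $J$ differ in at least one such direction, so their boxes are disjoint.

All boxes $(s,j)$ therefore fit into one layer. The spacers of one direction fit into one further layer, since there are at most $3Kk^{m-1}\le h^{m-1}$ of them and each can have its own row. Hence
$$\mathrm{OPT}\le m+1=d. \tag{10}$$

*The unsatisfiable case.* Suppose no labeling satisfies more than a fraction $\delta$ of the edges. Take any packing, and fix $j\in J$. Along each chain, the value $\lceil\xi_i(s,j)/2\rceil\in[Q]$ is nondecreasing. Call a chain *unstable* in round $t$ if this value is not constant on its sites of that round. Each chain is unstable in fewer than $Q$ rounds.

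Let $\ell_i^t(b)$ be the value at the first site of chain $(i,b)$ in round $t$, or 1 if the chain is empty. Choose a round and a test uniformly at random. The probability that one of the chains $(i,b_i)$ is unstable in that round is at most $mQ/T=1/4$.

For $i\ne i'$, the probability that
$$\pi_{ab_i}(\ell_i^t(b_i))=\pi_{ab_{i'}}(\ell_{i'}^t(b_{i'}))$$
is at most $\delta$. Indeed, for fixed $t$ it is the expected fraction of satisfied edges when $B$ is labeled by $\ell_i^t$ and each $a$ receives $\pi_{ab'}(\ell_{i'}^t(b'))$ for a random neighbor $b'$. The probability that this equality holds for some pair $i\ne i'$ is therefore less than $1/2$.

With probability at least $1/4$, neither event occurs. The round, the test, and the labels $\alpha_i=\ell_i^t(b_i)$ then form a site $s$, and the base projection of $(s,j)$ contains the center of $s$. For each $j$, this happens at no fewer than $TR/4\ge K/(4Q^m)$ sites.

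Summing over $j$, we find a center that lies in the projections of at least $|J|/(4Q^m)$ boxes. These boxes must lie above one another, so
$$\mathrm{OPT}\ge\frac{k^{d-2}}{4Q^{d-1}}. \tag{11}$$

*Choice of $k$.* The gap between (10) and (11) is $\Omega(k^{d-2})$, and the reduction takes time polynomial in $k$ and the size of the Label Cover instance.

For part 1, take $k=\lceil\log K\rceil$. Then $k=\Theta(\log n)$, and all numbers are polynomial in $n$.

For part 2, take $k=K^{C'}$ with a sufficiently large constant $C'$. The gap is $\Omega(n/K)$, which then exceeds $n^{1-\varepsilon}$. Moreover, $\log n=O(\log k)$ and $\log(n\Gamma)=O(k)$, so the gap also exceeds $\log^Cn\cdot\log^{d-2-\varepsilon}(n\Gamma)$. $\Box$

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM 45 (1998).

[2] J. Augustine, S. Banerjee, and S. Irani, *Strip packing with precedence constraints and strip packing with release times*, Theoret. Comput. Sci. 410 (2009).

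[3] S. Bandyapadhyay, S. Bhowmick, and K. Varadarajan, *A constant factor approximation for orthogonal order preserving layout adjustment*, arXiv:1502.03847, 2015.

[4] A. Blum, G. Konjevod, R. Ravi, and S. Vempala, *Semi-definite relaxations for minimum bandwidth and other vertex-ordering problems*, Theoret. Comput. Sci. 235 (2000).

[5] R. Das and H. Sun, *Almost tight approximation hardness and online algorithms for resource scheduling*, arXiv:2509.01086, 2025.

[6] S. Davies, J. Kulkarni, T. Rothvoss, S. Sandeep, J. Tarnawski, and Y. Zhang, *On the hardness of scheduling with non-uniform communication delays*, Proc. SODA, 2022.

[7] U. Feige, *A threshold of ln n for approximating set cover*, J. ACM 45 (1998).

[8] U. Feige, *Approximating the bandwidth via volume respecting embeddings*, J. Comput. System Sci. 60 (2000).

[9] S. P. Fekete, E. Köhler, and J. Teich, *Higher-dimensional packing with order constraints*, SIAM J. Discrete Math. 20 (2006); arXiv:cs/0308006.

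[10] S. P. Fekete and J. Schepers, *A combinatorial characterization of higher-dimensional orthogonal packing*, Math. Oper. Res. 29 (2004).

[11] V. Guruswami, X. Ren, and S. Tang, *Inapproximability of unique-machine precedence scheduling for unit-length jobs*, arXiv:2607.26590, 2026.

[12] R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor, *Measured descent: A new embedding method for finite metrics*, Geom. Funct. Anal. 15 (2005).

[13] D. Lokshtanov, D. Marx, and S. Saurabh, *Known algorithms on graphs of bounded treewidth are probably optimal*, Proc. SODA, 2011.

[14] S. Rao, *Small distortion and volume preserving embeddings for planar and Euclidean metrics*, Proc. SoCG, 1999.

[15] R. Raz, *A parallel repetition theorem*, SIAM J. Comput. 27 (1998).

[16] S. Vempala, *Random projection: A new approach to VLSI layout*, Proc. FOCS, 1998.
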